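# Sharp Bounds for a Constrained Tropical Optimization Problem over Positive Definite Matrices with Application to Location Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tropical optimization problem with linear inequality and boundary constraints, which Krivulin solved in terms of four scalars obtained from the Kleene star of the constraint matrix. The problem and the four scalars still make sense when the $n$ unknown numbers become positive definite matrices of order $d$, although the Loewner order provides no idempotent addition. We ask what these scalars then say about the minimum. For unrestricted $d$, we find the best possible upper bound: the maximum of four terms in the tropical solvability condition is replaced by a sum of four arcsines. For fixed $d$ and no boundary constraints, we prove that the worst ratio of the minimum to its tropical value has the exact order $D^{d-1}$, where $e^D$ bounds the condition numbers of the data. The results are applied to minimax location with the Thompson distance, the matrix analogue of the Chebyshev distance.

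## 1 Introduction

Tropical mathematics, as developed in the monographs by Cuninghame-Green [3] and Butkovič [2], makes it possible to solve a number of nonlinear optimization problems in closed form. Minimax location with the Chebyshev distance is one of them. Krivulin [10] treated it under linear inequality constraints, and Krivulin and K. Zimmermann [13] under boundary constraints. In [11], Krivulin combined the two kinds of constraints and expressed both the feasibility condition and the minimum through four scalars. Later work added weights and distance bounds [12], and general two-sided tropical inequalities (Parsons, Sergeev and Wang [18]). In all these works, the unknowns belong to an idempotent semifield.

The problem in [11] can be stated with nothing but an order and multiplication by positive numbers, and so can its four scalars. Both are therefore defined for positive definite matrices, such as covariance matrices or ellipsoids, and the Chebyshev distance then becomes the Thompson distance [19]. The proof does not carry over. By a theorem of Kadison [9], two Hermitian matrices have a least upper bound only if they are comparable.

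Some related matrix problems have been studied. Gaubert and Stott [6] imitate tropical addition by selecting minimal upper bounds. Mostajeran, Grussler and Sepulchre [17] solve the unconstrained location problem by convex optimization, and observe numerically that the value known for vectors need not be attained. Haettel [7] identifies the injective hull of the positive definite matrices with the space of all norms. Together with John's theorem [8], this bounds the error in the unconstrained problem in terms of the order of the matrices alone. Makarychev, Manoj and Ovsiankin [15] approximate one increasing sequence of symmetric convex bodies by increasing ellipsoids, within a factor $O(\sqrt{d\log(1+\Lambda)})$ for aspect ratio $\Lambda$. To our knowledge, the constraints of [11] have not been considered for matrices.

In this paper, we ask how far the tropical solution of [11] can be from the true minimum when the $n$ unknowns are matrices of order $d$. We give two answers.

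- For unrestricted $d$, we find the least upper bound of the minimum as a function of $n$ and the four scalars (Theorem 5). The worst ratio to the tropical value is $3$ under boundary constraints alone and $\sqrt n$ under linear inequalities alone. Under both, the tropical feasibility condition has to be tightened by a factor of exactly $n$, and the worst ratio is then $2n+\sqrt n$.
- For fixed $d$, linear inequalities, and data with condition numbers at most $e^D$, the worst ratio is $D^{d-1}$ up to factors depending only on $d$ (Theorem 9). In particular, the error is unbounded already for $d=2$, in contrast to the unconstrained case.

As in [11], we treat the value of the objective function as a parameter in a system of inequalities. We examine the system by duality. The resulting condition is related to the theory of Schur multipliers with prescribed moduli, due to Varopoulos, Pisier, and Davidson and Donsig (see [4]). The arcsine inequality that appears is the one known from the work of Tsirelson [20], Landau [14] and Masanes [16] on quantum correlations.

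Section 2 fixes the notation, and Section 3 contains three lemmas on inequalities. The main results, particular cases and an example are in Section 4. Section 5 deals with location.

## 2 Preliminary Definitions and Notation

### 2.1 Idempotent Semifield

We use the semifield $\mathbb R_{\max,\times}$ of nonnegative numbers, where $a\oplus b=\max(a,b)$. The signs $+$ and $\sum$ keep their ordinary meaning.

For a nonnegative $n\times n$ matrix $\boldsymbol B=(b_{ij})$, the Kleene star is
$$\boldsymbol B^*=(b_{ij}^*)=\boldsymbol I\oplus\boldsymbol B\oplus\cdots\oplus\boldsymbol B^{n-1},$$
with powers taken in the semifield. We always assume the condition $\operatorname{Tr}(\boldsymbol B)\le1$ of [11], which says that no cyclic product $b_{i_1i_2}\cdots b_{i_ki_1}$ exceeds one. Then
$$b_{ii}^*=1,\qquad b_{ij}\le b_{ij}^*,\qquad b_{ik}^*b_{kj}^*\le b_{ij}^*.$$

### 2.2 Vectors with Matrix Components

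For complex matrices, $X^\dagger$ is the adjoint, $\|X\|$ the operator norm, and $\|X\|_F$ the Frobenius norm. We write $X[z]=z^\dagger Xz$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The norm of a block matrix does not exceed the norm of the matrix formed by the Frobenius norms of its blocks. The norm of a nonnegative matrix is monotone in its entries.

For $X\succeq0$ and $Y\succ0$ of order $d$, we put
$$Y^-X=\min\{t\ge0: X\preceq tY\}=\|X^{1/2}Y^{-1/2}\|^2 .$$

A vector $\boldsymbol x=(X_1,\dots,X_n)$ has positive semidefinite components of order $d$. It is called regular if all components are positive definite. The components of $\boldsymbol p,\boldsymbol q,\boldsymbol g,\boldsymbol h$ are denoted by $P_i,Q_i,G_i,H_i$. Vector inequalities are component-wise, and $\boldsymbol B\boldsymbol x\le\boldsymbol x$ means that $b_{ij}X_j\preceq X_i$ for all $i,j$. For regular $\boldsymbol y$, we define
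$$\boldsymbol y^-\boldsymbol x=\max_iY_i^-X_i,\qquad \boldsymbol y^-\boldsymbol B^*\boldsymbol x=\max_{i,j}b_{ij}^*\,Y_i^-X_j .$$
For $d=1$, this is the usual tropical notation.

The letters $c$ and $C$ without indices denote positive constants that depend only on $d$ and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$.

## 3 Solutions to Linear Inequalities

Suppose that we are given finitely many lower bounds $L_l\succeq0$ and upper bounds $U_k\succ0$, attached to components with numbers $\nu(l)$ and $\nu(k)$. Each component is assumed to have at least one upper bound. The problem is to find matrices $X_i\succeq0$ such that
$$\boldsymbol B\boldsymbol x\le\boldsymbol x,\qquad L_l\preceq X_{\nu(l)},\qquad X_{\nu(k)}\preceq U_k\quad\text{for all }k,l. \tag{1}$$

Put $c_{kl}=b^*_{\nu(k)\nu(l)}$ and $a_{kl}=c_{kl}\,U_k^-L_l$. Any solution satisfies $b_{ij}^*X_j\preceq X_i$, so the inequalities $a_{kl}\le1$ are necessary for solvability. For a sufficient condition, recall that a nonnegative matrix is doubly substochastic if all its row and column sums are at most one.

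**Lemma 1.** *Suppose that the matrix $(\sqrt{a_{kl}s_{kl}})$ has norm at most one for every doubly substochastic matrix $(s_{kl})$. Then, system (1) has a solution.*

*Proof.* Assume that there is no solution. By compactness, there is still none after $\boldsymbol B$ is replaced by $\tau\boldsymbol B$ for some $0<\tau<1$. We keep $c_{kl}$ and $a_{kl}$ unchanged.

*Separation.* Consider all families of Hermitian matrices that lie component-wise below
$$(X_{\nu(l)}-L_l,\ \ U_k-X_{\nu(k)},\ \ X_i-\tau b_{ij}X_j)$$
for some $X_1,\dots,X_n\succeq0$. This set is convex and does not contain zero. It is closed, since the upper bounds keep the $X_i$ bounded along a convergent sequence. Hence a linear functional, given by Hermitian matrices $(Y_l,Z_k,F_{ij})$, is negative on the set. These matrices are positive semidefinite, because the set is closed downwards. Taking all $X_i=0$, and then letting one $X_i$ grow, we obtain
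$$\sum_k\operatorname{tr}Z_kU_k<\sum_l\operatorname{tr}Y_lL_l, \tag{2}$$
$$\sum_{\nu(l)=i}Y_l+\sum_jF_{ij}\preceq\sum_{\nu(k)=i}Z_k+\sum_j\tau b_{ji}F_{ji},\qquad i=1,\dots,n. \tag{3}$$

*Elimination of the matrices $F_{ij}$.* If $MM^\dagger\preceq NN^\dagger$, then $M=N\Gamma$ with $\|\Gamma\|\le1$ (Douglas [5]). Thus (3) gives contractions $\Gamma_i$ that relate two block rows:
$$\big((Y_l^{1/2})_{\nu(l)=i},\,(F_{ij}^{1/2})_j\big)=\big((Z_k^{1/2})_{\nu(k)=i},\,((\tau b_{ji}F_{ji})^{1/2})_j\big)\,\Gamma_i. \tag{4}$$
We join them by the feedback construction of linear systems theory. Given vectors $\xi_l\in\mathbb C^d$, consider the square linear system
$$\begin{pmatrix}(\omega_k)_{\nu(k)=i}\\(\psi_{ji})_j\end{pmatrix}=\Gamma_i\begin{pmatrix}(\xi_l)_{\nu(l)=i}\\(\sqrt{\tau b_{ij}}\,\psi_{ij})_j\end{pmatrix},\qquad i=1,\dots,n, \tag{5}$$
in the unknowns $\omega_k,\psi_{ij}\in\mathbb C^d$.

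Let $y_i$ be any positive numbers with $b_{ij}y_j\le y_i$, for example $y_i^0=\max_jb_{ij}^*$. We compare squared norms in (5), divide by $y_i$, and add over $i$. Since $b_{ij}/y_i\le1/y_j$, the result is
$$\sum_k\frac{|\omega_k|^2}{y_{\nu(k)}}+(1-\tau)\sum_{i,j}\frac{|\psi_{ij}|^2}{y_j}\le\sum_l\frac{|\xi_l|^2}{y_{\nu(l)}}. \tag{6}$$
In particular, the homogeneous system has only the zero solution. Therefore (5) is uniquely solvable, and $\omega_k=\sum_lW_{kl}\xi_l$ for some matrices $W_{kl}$.

Now multiply (5) by the block row on the right of (4), and add over $i$. The terms with $\psi_{ij}$ cancel, which leaves
$$Y_l^{1/2}=\sum_kZ_k^{1/2}W_{kl}. \tag{7}$$

We apply (6) with one nonzero vector $\xi_l$ and $y_i=\max(b^*_{i\nu(l)},\varepsilon y_i^0)$, and let $\varepsilon\to0$. This shows that $W_{kl}=\sqrt{c_{kl}}\,V_{kl}$, with $V_{kl}=0$ when $c_{kl}=0$, and gives the first of the inequalities
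$$\sum_kV_{kl}^\dagger V_{kl}\preceq I,\qquad\sum_lV_{kl}V_{kl}^\dagger\preceq I. \tag{8}$$
For the second, we take $1/y_i=\max(b^*_{\nu(k)i},\varepsilon/y_i^0)$. In the limit, (6) gives $|\sum_lV_{kl}\sqrt{c_{kl}}\,\xi_l|^2\le\sum_lc_{kl}|\xi_l|^2$, as required.

*Estimation.* Put
$$E_l=L_l^{1/2}Y_l^{1/2},\qquad K_k=U_k^{1/2}Z_k^{1/2},\qquad T_{kl}=\sqrt{c_{kl}}\,L_l^{1/2}U_k^{-1/2},$$
and let $v_l=\|E_l\|_F$, $u_k=\|K_k\|_F$. Then $\|T_{kl}\|^2=a_{kl}$, inequality (2) says that $|u|<|v|$, and (7) gives $E_l=\sum_kT_{kl}K_kV_{kl}$. Define
$$s_{kl}=\min\left(\frac{\|K_kV_{kl}\|_F^2}{u_k^2},\ \frac{\|V_{kl}E_l^\dagger\|_F^2}{v_l^2}\right),$$
with $s_{kl}=0$ if $u_kv_l=0$. By (8), the first fractions sum over $l$ to at most one, and so do the second fractions over $k$. Thus $(s_{kl})$ is doubly substochastic.

Two applications of the Cauchy–Schwarz inequality, one for each fraction, give
$$|\operatorname{tr}(T_{kl}K_kV_{kl}E_l^\dagger)|\le\sqrt{a_{kl}s_{kl}}\,u_kv_l .$$
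Summing over $k$ and $l$, we get $|v|^2\le|u||v|$, which contradicts $|u|<|v|$. ∎

The next lemma evaluates this condition for two kinds of lower bounds and two kinds of upper bounds. It is a dual form of the criterion in [14, 16, 20], and we include a direct proof.

**Lemma 2.** *Let $m_{11},m_{12},m_{21},m_{22}\ge0$. The matrix*
$$N(x)=\begin{pmatrix}m_{11}\sqrt x&m_{12}\sqrt{1-x}\\m_{21}\sqrt{1-x}&m_{22}\sqrt x\end{pmatrix}$$
*has norm at most one for all $x\in[0,1]$ if and only if all $m_{ab}\le1$ and $\sum_{a,b}\arcsin m_{ab}\le\pi$.*

*Proof.* The values $x=0,1$ show that $m_{ab}\le1$ is necessary. Write $m_{ab}=\sin\phi_{ab}$ with $0\le\phi_{ab}\le\pi/2$. Since $\|N\|_F^2\le2$, the inequality $\|N\|\le1$ is equivalent to $\det(I-N^TN)\ge0$.

Put $e=\cos\phi_{11}\cos\phi_{22}$, $f=\cos\phi_{12}\cos\phi_{21}$, $e'=m_{11}m_{22}$ and $f'=m_{12}m_{21}$. Expansion gives
$$\det(I-N^TN)=(xe-(1-x)f)^2+x(1-x)\big((e+f)^2-(e'+f')^2\big).$$
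This is nonnegative on $[0,1]$ exactly when $e+f\ge e'+f'$. For necessity, take the zero of the first term if $ef>0$, and take $x$ near a suitable endpoint otherwise. The condition reads $\cos(\phi_{11}+\phi_{22})+\cos(\phi_{12}+\phi_{21})\ge0$, which is equivalent to $\sum\phi_{ab}\le\pi$. ∎

For fixed $d$, there is another way to solve (1). Norms on $\mathbb C^d$ have an idempotent addition, the pointwise maximum, so the tropical method applies to them. One then has to return from norms to matrices in a way that preserves order.

Let $\mathcal N_D$ be the set of norms such that $N(z)\le e^DN(z')$ whenever $|z|=|z'|$. It is closed under maxima and positive multiples.

**Lemma 3.** *For each $D\ge1$, there is a map $\Phi$ from $\mathcal N_D$ to positive definite matrices such that $\Phi(tN)=t^2\Phi(N)$ for $t>0$, the inequality $N\le N'$ implies $\Phi(N)\preceq\Phi(N')$, and*
$$N(z)^2\le\Phi(N)[z]\le CD^{2d-2}N(z)^2 .$$

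*Proof.* Let $K$ be the unit ball of the norm dual to $N$, and $|K|$ its volume. We factor its matrix of inertia as $\int_Kww^\dagger dw=R^\dagger R$, where $R$ is upper triangular with positive diagonal entries $r_k$. By John's theorem, $K$ lies between a centered ellipsoid and its $\sqrt{2d}$-multiple. Hence $|Rz|\asymp|K|^{1/2}N(z)$.

Define
$$s_k=\min\{N(z):z_k=1,\ z_{k+1}=\dots=z_d=0\},\qquad v=(\det R)^{1/(d(d+1))}.$$
These quantities are monotone in $N$ and homogeneous of degree one. Comparison of $N$ with multiples of the Euclidean norm therefore gives $(v/s_k)^{1/D}\asymp1$. The minimum of $|Rz|$ over the set that defines $s_k$ equals $r_k$, and so
$$w_k:=s_k^{1-1/D}v^{1/D}/r_k\asymp|K|^{-1/2}.$$

For $\lambda\ge1$, put $\widetilde R=\operatorname{diag}(\lambda^{k-1}w_k)R$. This matrix is homogeneous of degree one in $N$, and
$$cN(z)\le|\widetilde Rz|\le C\lambda^{d-1}N(z).$$
We show that $\widetilde R^\dagger\widetilde R$ is monotone in $N$ when $\lambda$ is a sufficiently large constant multiple of $D$. A constant multiple of this matrix then serves as $\Phi(N)$.

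By passing through the norms $\max(N,2^{-j}N')$, it suffices to treat $N\le N'\le2N$. We mark the quantities for $N'$ by primes. The matrix $T=RR'^{-1}$ is an upper triangular contraction with $\det T\ge2^{-d(d+1)}$. Put $\Delta=1-\det T$. The singular values of $T$ lie in $[\det T,1]$, and $(T^\dagger)^{-1}$ is lower triangular. Hence, for $k<l$,
$$|T_{kl}|\le\|(T^\dagger)^{-1}-T\|\le(\det T)^{-1}-\det T\le C\Delta .$$

The matrix $\widetilde R\widetilde R'^{-1}$ has entries $\lambda^{k-l}(w_k/w_l')T_{kl}$. Since $|K|\asymp|K'|$, its off-diagonal part has norm at most $C\Delta/\lambda$. Its diagonal entries are positive and equal to
$$(s_k/s_k')^{1-1/D}(v/v')^{1/D}\le(1-\Delta)^{1/(d(d+1)D)}\le1-\frac{\Delta}{d(d+1)D}.$$
For $\lambda$ as above, it follows that $\|\widetilde R\widetilde R'^{-1}\|\le1$, which is the required monotonicity. ∎

## 4 Optimization Problems

We first recall the tropical solution. We then determine the best bound that it yields for matrices of arbitrary order, derive particular cases, and turn to matrices of fixed order.

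### 4.1 Previous Results

Given a vector $\boldsymbol g$ and regular vectors $\boldsymbol p,\boldsymbol q,\boldsymbol h$, the problem is to find regular vectors $\boldsymbol x$ that
$$\begin{aligned}&\text{minimize}&&\boldsymbol x^-\boldsymbol p\oplus\boldsymbol q^-\boldsymbol x,\\&\text{subject to}&&\boldsymbol B\boldsymbol x\le\boldsymbol x,\quad\boldsymbol g\le\boldsymbol x\le\boldsymbol h.\end{aligned} \tag{9}$$
We denote the minimum by $\mu$, and put $\mu=\infty$ if there is no feasible vector. Define the scalars
$$\alpha=\boldsymbol h^-\boldsymbol B^*\boldsymbol p,\quad\beta=\boldsymbol q^-\boldsymbol B^*\boldsymbol g,\quad\gamma=\boldsymbol q^-\boldsymbol B^*\boldsymbol p,\quad\delta=\boldsymbol h^-\boldsymbol B^*\boldsymbol g, \tag{10}$$
and the tropical value
$$\theta=\gamma^{1/2}\oplus\alpha\oplus\beta .$$

**Theorem 4** (Krivulin [11]). *Let $d=1$ and $\delta\le1$. Then, the minimum in problem (9) is $\mu=\theta$.*

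Equivalently, for $d=1$ the inequality $\mu\le t$ holds if and only if
$$\delta\oplus t^{-1}\alpha\oplus t^{-1}\beta\oplus t^{-2}\gamma\le1. \tag{11}$$
The same is true for diagonal data of any order, as the problem then splits into $d$ scalar problems.

### 4.2 The Problem with Matrix Components

For general data, the role of (11) is taken by the condition
$$\arcsin\sqrt{n\delta}+\arcsin\sqrt{\frac{n\alpha}t}+\arcsin\sqrt{\frac{n\beta}t}+\arcsin\sqrt{\frac{n\gamma}{t^2}}\le\pi, \tag{12}$$
which includes the requirement that all four arguments be at most one.

**Theorem 5.** *Define $\Theta$ as the least $t>0$ that satisfies (12) if $n\delta\le1$, and put $\Theta=\infty$ otherwise. Then, the following statements hold:*

1. *For every $d$, the minimum in problem (9) satisfies $\theta\le\mu\le\Theta$.*
2. *For any $n$, any positive numbers $\alpha,\beta,\gamma,\delta$, and any $0<t<\Theta$, there is a problem with $d=2n$ whose scalars (10) do not exceed these numbers and for which $\mu>t$. If $n\delta>1$, the problem can be chosen to have no feasible vector.*

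*Proof.* The inequality $\mu\le t$ means that system (1) is solvable with lower bounds $G_i$ and $t^{-1}P_i$ and upper bounds $H_i$ and $tQ_i$. The matrix $(a_{kl})$ consists of four $n\times n$ blocks, whose largest entries form the matrix
$$(\bar a_{ab})=\begin{pmatrix}\delta&\alpha/t\\\beta/t&\gamma/t^2\end{pmatrix}.$$
The necessary condition $a_{kl}\le1$ gives $\mu\ge\theta$. Put $m_{ab}=\sqrt{n\bar a_{ab}}$, so that (12) is the condition in Lemma 2.

Suppose that (12) holds. Let $(s_{kl})$ be doubly substochastic, and let $n\sigma_{ab}$ be the sum of its entries in block $(a,b)$. The matrix $(\sigma_{ab})$ is doubly substochastic as well. With $x=\max(\sigma_{11},\sigma_{22})$, we thus have $\sigma_{12},\sigma_{21}\le1-x$. The Frobenius norms of the blocks of $(\sqrt{a_{kl}s_{kl}})$ are then bounded by the entries of $N(x)$. Lemmas 2 and 1 give $\mu\le t$, which proves the first statement.

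Now suppose that (12) fails. By Lemma 2, there are $x\in[0,1]$ and unit vectors $u,v\in\mathbb R^2$ with $u^TN(x)v>1$. Choose $\varepsilon>0$ such that $u^TN(x)v>\sqrt{1+\varepsilon}$.

Let $\mathcal F$ be the unitary Fourier matrix of order $n$, a standard extremal example for Schur multipliers. All its entries have modulus $n^{-1/2}$. Form the Kronecker products
$$M=\begin{pmatrix}m_{11}&m_{12}\\m_{21}&-m_{22}\end{pmatrix}\otimes\mathcal F,\qquad O=\begin{pmatrix}\sqrt x&\sqrt{1-x}\\\sqrt{1-x}&-\sqrt x\end{pmatrix}\otimes\mathcal F .$$
The matrix $O$ is unitary. With $z_l$ the columns of $M$ and $e_k$ the coordinate vectors, put
$$L_l=z_lz_l^\dagger+\rho^{-1}I,\qquad U_k=(1+\varepsilon)e_ke_k^\dagger+\rho(I-e_ke_k^\dagger).$$
As $\rho\to\infty$, we have $U_k^-L_l\to|M_{kl}|^2/(1+\varepsilon)$. We fix $\rho$ so large that $U_k^-L_l\le\bar a_{ab}$ throughout each block.

Take $G_i=L_i$, $P_i=tL_{n+i}$, $H_i=U_i$, $Q_i=t^{-1}U_{n+i}$, and $b_{ij}=1$ for all $i,j$. The scalars (10) do not exceed the given numbers, and the constraints force all $X_i$ to equal one matrix $X\succ0$.

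If $\mu\le t$, there is such an $X$ with $L_l\preceq X\preceq U_k$ for all $k,l$. The rows of $X^{1/2}$ then have length at most $\sqrt{1+\varepsilon}$, and the columns of $X^{-1/2}M$ have length at most one. The diagonal matrices $\Delta_u=n^{-1/2}\operatorname{diag}(u)\otimes I_n$ and $\Delta_v=n^{-1/2}\operatorname{diag}(v)\otimes I_n$ have Frobenius norm one. Therefore
$$u^TN(x)v=\operatorname{tr}(O^\dagger\Delta_uM\Delta_v)\le\|\Delta_uX^{1/2}\|_F\,\|X^{-1/2}M\Delta_v\|_F\le\sqrt{1+\varepsilon},$$
a contradiction.

If $n\delta>1$, we can take $x=1$ and $u=v=(1,0)^T$. The contradiction then involves only $G_i$ and $H_i$, so no vector is feasible. ∎

### 4.3 Particular Cases

We begin with an explicit form of the bound, valid whenever the four scalars guarantee feasibility.

**Corollary 6.** *Let $\delta\le1/n$. Then, $\mu$ does not exceed the larger root of the equation*
$$(t-n\alpha)(t-n\beta)=\big(n\sqrt{\alpha\beta}+\sqrt{n\gamma}\big)^2 .$$
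*In particular, $\mu\le(2n+\sqrt n)\theta$, and this factor cannot be reduced for any $n$.*

*Proof.* The number $\Theta$ is nondecreasing in $\delta$. At $\delta=1/n$, condition (12) says that its last three angles $\phi_{12},\phi_{21},\phi_{22}$ have sum at most $\pi/2$, that is, $\cos(\phi_{12}+\phi_{21})\ge\sin\phi_{22}$. Multiplication by $t$ shows that $\Theta$ is the stated root. This root is at most $2n\max(\alpha,\beta)+\sqrt{n\gamma}$. It equals $2n+\sqrt n$ for $\alpha=\beta=\gamma=1$, and the second part of Theorem 5 applies. ∎

Next, we omit the boundary constraints to obtain the problem
$$\text{minimize}\quad\boldsymbol x^-\boldsymbol p\oplus\boldsymbol q^-\boldsymbol x,\qquad\text{subject to}\quad\boldsymbol B\boldsymbol x\le\boldsymbol x. \tag{13}$$
Its tropical value is $\theta=\gamma^{1/2}$.

**Corollary 7.** *The minimum in problem (13) satisfies $\theta\le\mu\le\sqrt n\,\theta$, and the factor $\sqrt n$ cannot be reduced for any $n$.*

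*Proof.* The largest $a_{kl}$ is now $\gamma/t^2$, which gives the lower bound. The matrix in Lemma 1 has Frobenius norm at most $\sqrt{n\gamma}/t$, which gives the upper bound. For sharpness, use the construction in Theorem 5 with $\gamma=1$, $t<\sqrt n$, $x=1$ and $u=v=(0,1)^T$. The contradiction then involves only $P_i$ and $Q_i$. ∎

Under boundary constraints alone, a vector within the optimal factor can be written down directly. We use the parallel sum $Y:Z=Y(Y+Z)^{-1}Z$ of Anderson and Duffin [1], which satisfies $(Y:Z)[z]=\min_{u+v=z}(Y[u]+Z[v])$.

**Corollary 8.** *Let $\boldsymbol B=\boldsymbol 0$ and $\boldsymbol g\le\boldsymbol h$. Then, the vector with components*
$$X_i=G_i+\big((H_i-G_i):(G_i+\sqrt\gamma\,Q_i)\big)$$
*is feasible in (9), and its objective value is at most $\sqrt\gamma+2\max(\alpha,\beta)$. Hence $\mu\le3\theta$, and the factor $3$ cannot be reduced.*

*Proof.* We drop the index $i$. A parallel sum lies below both of its terms, so $G\preceq X\preceq H$ and $X\preceq(2\beta+\sqrt\gamma)Q$. For $u+v=z$, we have $G[z]+G[v]\ge G[u]/2$, and $H-G/2\succeq H/2$. Consequently,
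$$X[z]\ge\min_{u+v=z}\Big(\tfrac12H[u]+\sqrt\gamma\,Q[v]\Big)\ge\min_{u+v=z}\Big(\frac{P[u]}{2\alpha}+\frac{P[v]}{\sqrt\gamma}\Big)=\frac{P[z]}{2\alpha+\sqrt\gamma}.$$
Sharpness is the case $n=1$ of Corollary 6. ∎

### 4.4 Matrices of Fixed Order

The extremal problems above use matrices whose order grows with $n$. We now fix $d$ and allow any $n$ and $\boldsymbol B$.

**Theorem 9.** *For $D\ge1$, define $\kappa_d(D)$ as the supremum of $\mu/\theta$ over all problems (13) in which the matrices $P_i$ and $Q_i$ have order $d$ and condition numbers at most $e^D$. Then,*
$$cD^{d-1}\le\kappa_d(D)\le CD^{d-1}.$$
*The lower bound holds already for real data with $\boldsymbol p=\boldsymbol q$, all eigenvalues in $[1,e^D]$, and $n\le e^{CD}$.*

*Proof.* For the upper bound, define norms by $N_i(z)^2=\max_jb_{ij}^*P_j[z]$. They belong to $\mathcal N_D$ and satisfy $b_{ij}N_j^2\le N_i^2$ and $P_i[z]\le N_i(z)^2\le\gamma Q_i[z]$. By Lemma 3, the matrices $X_i=t^{-1}\Phi(N_i)$ form a feasible vector, and
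$$t^{-1}P_i\preceq X_i\preceq CD^{2d-2}\gamma t^{-1}Q_i .$$
It remains to take $t^2=CD^{2d-2}\gamma$.

For the lower bound, we may assume that $d\ge2$ and that $D$ is large, since $\mu\ge\theta$. We construct data with eigenvalues in $[1,e^{4dD}]$. Replacing $D$ by $D/(4d)$ then gives the statement. Put $\varepsilon=1/D$.

*Construction of the data.* For $y\in[0,2dD]^d$ and $z\in\mathbb R^d$, write $\zeta_j=e^{y_j}|z_j|$, and define two norms
$$A_y(z)=\max_j\Big(\zeta_j+\tfrac14\sum_{l<j}\zeta_l\Big),\qquad A_y'(z)=\max_j\Big(\zeta_j+\tfrac12\sum_{l<j}\zeta_l\Big).$$
Let $\mathcal A$ consist of their compositions with all orthogonal matrices $O$. Choose $N_1,\dots,N_n\in\mathcal A$ so that every norm in $\mathcal A$ is within a factor $e^\varepsilon$ of some $N_i$. A net of mesh $c\varepsilon e^{-2dD}$ in the parameters $(y,O)$ suffices, so we can have $n\le e^{CD}$.

With $(y,O)$ the parameters of $N_i$, put
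$$P_i=Q_i=O^T\operatorname{diag}(e^{2y_k})\,O,\qquad b_{ij}=\min_{z\ne0}N_i(z)^2/N_j(z)^2 .$$
Then $\operatorname{Tr}(\boldsymbol B)=1$, $\boldsymbol B^*=\boldsymbol B$, and $N_i(z)^2/d\le P_i[z]\le dN_i(z)^2$. It follows that $\theta\le d$. Let $(X_i)$ be an optimal vector, which we can make real by taking real parts. We have to prove that $M:=e^2d\mu$ is at least $cD^{d-1}$. We have $M\ge1$, and may assume that $M\le D^d$.

*Averaging over the orthogonal group.* For $N\in\mathcal A$, let $i(N)$ be the first index such that $N_i$ is within a factor $e^\varepsilon$ of $N$. Using the normalized Haar measure, define
$$\Psi(N)=\int O\,X_{i(N\circ O)}\,O^T\,dO .$$
Then $\Psi(N\circ O)=O^T\Psi(N)O$ and $M^{-1}N(z)^2\le\Psi(N)[z]\le MN(z)^2$. If $N\le e^\varepsilon N'$, then $b_{i(N')i(N)}\ge e^{-6\varepsilon}$. The constraints therefore imply that
$$N\le e^\varepsilon N'\quad\Longrightarrow\quad\Psi(N)\preceq e^{6\varepsilon}\Psi(N'). \tag{14}$$

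The norms $A_y$ and $A_y'$ are invariant under changes of signs. Hence $\Psi(A_y)$ and $\Psi(A_y')$ are diagonal, with entries $f_k(y)$ and $f_k'(y)$, say. Put
$$u_k(y)=\log f_k(y)-2y_k,\qquad\ell(y)=\varepsilon+\sum_k\log\frac{e^{6\varepsilon}f_k'(y)}{f_k(y)} .$$
We have $|u_k|\le\log M$. Each logarithm in the sum is nonnegative, by (14) and $A_y\le A_y'$.

We now derive two inequalities for $y$ in the cube $\Omega=\prod_k[(2k-2)D,(2k-1)D]$.

*Dilations.* Let $s^k\in\mathbb R^d$ have zero in position $k$ and $\log(2d)$ elsewhere. We claim that $A_y'\le A_{y+s^k}$. For the term $j=k$ in the maximum, this is immediate. Every other term is at most
$$\tfrac12\zeta_k+d\max_{l\ne k}\zeta_l\le\max\big(\zeta_k,\,2d\max_{l\ne k}\zeta_l\big)\le A_{y+s^k}(z).$$
By (14), $f_k'(y)\le e^{6\varepsilon}f_k(y+s^k)$. Since the shift leaves $y_k$ unchanged, we obtain
$$\ell(y)\le\frac CD+\sum_k\big(u_k(y+s^k)-u_k(y)\big). \tag{15}$$

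*Rotations.* Let $O$ rotate the plane of coordinates $k$ and $k+1$ through an angle with $\sin\varphi=\frac14e^{y_k-y_{k+1}}\le\frac14e^{-D}$. It increases $\zeta_{k+1}$ by at most $\zeta_k/4$, and $\zeta_k$ by at most $e^{-2D}\zeta_{k+1}$. Hence $A_y\circ O\le(1+e^{-2D})A_y'\le e^\varepsilon A_y'$. For $F=\Psi(A_y)$, implication (14) gives
$$O^TFO\preceq e^{6\varepsilon}\Psi(A_y')\preceq e^\ell F .$$

In the plane of rotation, the two eigenvalues of $F^{-1}O^TFO$ are positive, have product one, and do not exceed $e^\ell$. Their sum is $2+(r+r^{-1}-2)\sin^2\varphi$, where $r=f_{k+1}/f_k$. Since $2\cosh\ell-2\le\ell^2e^\ell$ and $2\sin^2\varphi\le\ell^2$, we find that
$$\tfrac1{16}e^{u_{k+1}-u_k}=r\sin^2\varphi\le2\ell^2e^\ell .$$
Consequently,
$$u_{k+1}-u_k\le\ell+2\log(6\ell). \tag{16}$$

*Combination of the two inequalities.* Put
$$\eta=\tfrac16M^{-1/(d-1)},\qquad\tilde u_k=u_k-\frac{d+1-2k}{d-1}\log M .$$
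Then $\tilde u_1\le0\le\tilde u_d$, and $|\tilde u_k|\le2\log M\le CD$ everywhere. On $\Omega$, inequality (16) becomes
$$\tilde u_{k+1}-\tilde u_k\le\ell+2\log(\ell/\eta).$$
The right-hand side is therefore nonnegative, which forces $\ell\ge\eta/2$. Moreover, $(d-1)$ times the right-hand side bounds every $|\tilde u_k|$. By (15), we also have $\ell\le C(1+\log M)\le C/\eta$. Using $\log x\le\sqrt x$, we conclude that
$$\ell\ge\eta/2,\qquad|\tilde u_k|\le C\sqrt{\ell/\eta}\qquad\text{on }\Omega. \tag{17}$$

Let $\chi(y)$ be the distance from $y$ to the complement of $\Omega$, divided by $D$. Put $J=D^{-d}\int_\Omega\chi^2\ell\,dy$, and note that $J\ge c\eta$ by (17). Inequality (15) also holds with $\tilde u_k$ in place of $u_k$. We multiply it by $\chi^2$, integrate, and shift the variable to get
$$J\le\frac CD+D^{-d}\sum_k\int\big|\chi(y-s^k)^2-\chi(y)^2\big|\,|\tilde u_k(y)|\,dy .$$

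The first factor in each integral is at most $C\chi(y)/D+C/D^2$, and vanishes outside a set of volume $2D^d$. We estimate the part with $\chi$ by (17) and the Cauchy–Schwarz inequality, and the other part by $|\tilde u_k|\le CD$. Together with $J\ge c\eta$, this gives
$$J\le\frac CD\big(1+\sqrt{J/\eta}\big)\le\frac CD\sqrt{J/\eta}.$$
Thus $c\eta\le\sqrt{J\eta}\le C/D$, which means that $M\ge cD^{d-1}$. ∎

The theorem also shows that the exponent in Lemma 3 is optimal. In geometric terms, suppose that ellipsoids are assigned to all unit balls of aspect ratio at most $\Lambda$, in a way that respects inclusions and dilations. Then the best possible approximation factor has order $(\log\Lambda)^{d-1}$ as $\Lambda\to\infty$.

### 4.5 Numerical Example

Let $n=1$, $d=2$ and $\boldsymbol B=\boldsymbol 0$. For $s>0$ and $r=\sqrt{s(1+s)}$, take
$$G=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad P=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad H=\begin{pmatrix}1+s&r\\r&1+s\end{pmatrix},\quad Q=\begin{pmatrix}1+s&-r\\-r&1+s\end{pmatrix}.$$
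We leave $P$ singular to keep the formulas short. Adding a small multiple of $I$ to it changes the values below arbitrarily little.

The differences $H-G$, $H-P$, $Q-G$ and $Q-P$ are positive semidefinite of rank one. Hence $\alpha=\beta=\gamma=\delta=1$, so that $\theta=1$ and $\Theta=3$.

The regular feasible matrices are $X=G+\lambda(H-G)$ with $0<\lambda\le1$. For them,
$$X^-P=\frac{1+\lambda s}{\lambda(1+s)},$$
while $Q^-X$ is the larger root of $t^2-(1+\lambda(1+4s))t+\lambda=0$. The first quantity decreases with $\lambda$, and the second increases. Equating them, we find that $\mu$ is the root in $(1,3)$ of
$$(\mu-1)^2=s\mu(3-\mu).$$
Thus $\mu=2$ for $s=1/2$, $\mu=5/2$ for $s=9/5$, and $\mu\to3$ as $s\to\infty$. The four scalars stay fixed while the minimum runs through the whole interval $(\theta,\Theta)$.

## 5 Application to Location Analysis

The Thompson distance between regular vectors is
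$$\rho(\boldsymbol r,\boldsymbol s)=\log(\boldsymbol s^-\boldsymbol r\oplus\boldsymbol r^-\boldsymbol s).$$
For $d=1$, it is the Chebyshev distance in logarithmic coordinates. Given regular vectors $\boldsymbol r_j=(R_{1j},\dots,R_{nj})$ and real numbers $w_j$ for $j=1,\dots,m$, consider the problem
$$\begin{aligned}&\text{minimize}&&\max_{1\le j\le m}\big(\rho(\boldsymbol r_j,\boldsymbol x)+w_j\big),\\&\text{subject to}&&\boldsymbol B\boldsymbol x\le\boldsymbol x,\quad\boldsymbol g\le\boldsymbol x\le\boldsymbol h.\end{aligned} \tag{18}$$

In [11], the given points are merged into two vectors by tropical addition. For matrices we keep them separate, and write the tropical value as
$$\theta=\max_{j,k}\Big(\big(e^{w_j+w_k}\boldsymbol r_k^-\boldsymbol B^*\boldsymbol r_j\big)^{1/2}\oplus e^{w_j}\boldsymbol h^-\boldsymbol B^*\boldsymbol r_j\oplus e^{w_k}\boldsymbol r_k^-\boldsymbol B^*\boldsymbol g\Big).$$
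In the absence of boundary constraints, only the first term is present.

**Theorem 10.** *Define $E$ as the minimum in problem (18) minus $\log\theta$. Then, $E\ge0$, and the following statements hold:*

1. *If $\boldsymbol h^-\boldsymbol B^*\boldsymbol g\le1/n$, then $E\le\log(2n+\sqrt{mn})$ for every $d$.*
2. *Suppose that there are no boundary constraints, and that the Thompson distances between the matrices $R_{ij}$ are at most $D$, where $D\ge1$. The supremum of $E$ over all such problems of order $d$ differs from $(d-1)\log D$ by at most a constant depending on $d$. This remains true if $m=1$ is fixed.*

*Proof.* The minimum is at most $\log t$ exactly when system (1) is solvable with lower bounds $G_i$ and $t^{-1}e^{w_j}R_{ij}$ and upper bounds $H_i$ and $te^{-w_j}R_{ij}$. The necessary condition $a_{kl}\le1$ gives $E\ge0$.

For the first statement, take $t=(2n+\sqrt{mn})\theta$ and put $a=n\theta/t$. We split the rows and columns of $(a_{kl})$ into the $n$ boundary constraints and the $mn$ other bounds. The entries in the four blocks are at most $1/n$, $\theta/t$, $\theta/t$ and $\theta^2/t^2$.

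If a doubly substochastic matrix has sum $nx$ in the first block, then its sums in the other blocks are at most $n(1-x)$, $n(1-x)$ and $mn$. The norm in Lemma 1 is therefore bounded by that of
$$\begin{pmatrix}\sqrt x&\sqrt{a(1-x)}\\\sqrt{a(1-x)}&1-2a\end{pmatrix}.$$
This matrix is symmetric and nonnegative, with diagonal entries at most one. Since $2a(1-\sqrt x)\ge a(1-x)$, its largest eigenvalue is at most one, and Lemma 1 applies.

For the second statement, apply a common congruence that makes $R_{11}=I$. All $R_{ij}$ then have condition numbers at most $e^{2D}$. The upper bound follows as in Theorem 9, with the norms given by $N_i(z)^2=\max_{k,j}b_{ik}^*e^{w_j}R_{kj}[z]$. The lower bound follows from the data of that theorem, with $\boldsymbol r_1=\boldsymbol p=\boldsymbol q$ and $w_1=0$. ∎

## Conclusions

We determined how accurate the Kleene star solution of a constrained tropical optimization problem remains when its unknowns are positive definite matrices. For unrestricted order, the best upper bound is given by an arcsine inequality in the same four scalars that solve the tropical problem. For fixed order $d$ and linear inequality constraints, the worst ratio grows as the $(d-1)$-th power of the logarithm of the condition number. Unlike the tropical theorem, these results concern the minimum and do not describe the set of all minimizers.

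One question left open is the growth in $n$ for fixed $d$ when the condition numbers are unrestricted. Theorem 9 and Corollary 7 place the worst ratio between $c(\log n)^{d-1}$ and $\sqrt n$. It would also be useful to know the exact factor for individual constraint matrices, such as those of chains and trees.
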